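# On a Decoupled S-Lemma for Univariate Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-lemma for univariate polynomials certifies that $f\ge 0$ wherever $g>0$ by an inequality $h_1f-h_2g\ge 0$, whose nonnegative multipliers are built for the pair $(f,g)$. We ask whether $h_1$ can be determined by $g$ alone and, at the same time, $h_2$ by $f$ alone. For polynomials that take both signs, one closed formula gives both multipliers. Up to a constant factor, it is the only degree-lowering formula that does so. More generally, every Hermitian matrix or operator polynomial has one multiplier that serves all finite unions of nondegenerate intervals on which the polynomial is semidefinite. On an irreducible nonsingular real algebraic set of positive dimension, decoupled polynomial multipliers exist if and only if the dimension is one.

*Key words:* S-lemma, nonnegative polynomials, matrix polynomials, generalized KYP lemma

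## 1. Introduction

An S-lemma exchanges an implication between two inequalities for a single inequality that holds everywhere. Call a real polynomial *indefinite* if it takes both signs. For indefinite $f,g\in\mathbf R[x]$, the two sides of the exchange are as follows.

**Statement 1** *$f(x)\ge 0$ whenever $g(x)>0$.*

**Statement 2** *There are nonzero nonnegative polynomials $h_1,h_2$ such that*
$$h_1(x)f(x)-h_2(x)g(x)\ge 0\quad\forall x\in\mathbf R.\tag{1}$$

For quadratic functions, in any number of variables, Yakubovich [13] showed that constant multipliers suffice. He, Wong and Zhang [3] observed that constants fail in higher degree, and proved the following.

**THEOREM 1** ([3]). *If $\gcd(g,g')=1$, then Statements 1 and 2 are equivalent.*

Their multipliers are assembled from pairs consisting of a factor of $f$ and a factor of $g$. Each multiplier therefore depends on both polynomials, and its degree can be of order $\deg f\cdot\deg g$. However, Statement 1 is an order relation, and it is symmetric under $(f,g)\mapsto(-g,-f)$. This suggests a much stronger requirement.

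**Statement 3** *Inequality (1) holds with $h_1$ chosen in advance from $g$ alone, and $h_2$ chosen in advance from $f$ alone.*

In other words, we wish to normalize every polynomial once and for all, so that every inclusion between positivity sets becomes a pointwise inequality $f/h_2\ge g/h_1$.

It is known that one of the two multipliers can be fixed. If $\{g\ge0\}$ is compact and the roots of $g$ are simple, then $h_1=1$ is possible; see Scheiderer [11], and Zalar [14] for matrices. Pipeleers, Iwasaki and Hara [9] extended the generalized Kalman–Yakubovich–Popov (KYP) lemma [4] to several intervals, by means of a rational map that carries each of them onto one interval. There the weight on the objective depends only on the intervals. Recently, Jindal and Zalar [5] constructed a positive multiplier, depending only on the set, for operator polynomials on compact unions of intervals. They deduced denominator-free certificates with a set-dependent increase in degree, as well as a fixed denominator for unbounded sets.

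We claim no novelty for the existence of such an $h_1$. In these results, however, the multiplier of the constraint is still produced for the given pair. To our knowledge, Statement 3 has not been considered.

Our answer is a formula. Let $a$ run over the points where $g$ changes from negative to positive, and $b$ over those where it changes from positive to negative. Put
$$\mathcal Wg(x)=g(x)\Big(\sum_a\frac1{x-a}-\sum_b\frac1{x-b}\Big).\tag{2}$$
If the roots of $g$ are real and simple, this is the Wronskian of two interlacing polynomials, whose positivity is classical. If $g$ is quadratic, it is the square root of the discriminant. We prove the following.

* For indefinite $f$ and $g$, Statement 1 is equivalent to (1) with $h_1=\mathcal Wg$ and $h_2=\mathcal Wf$. The left side of (1) is then $\mathcal W(fg)$ (Theorem 2).
* Every Hermitian matrix or operator polynomial of degree at most $2n$ has one multiplier, of degree at most $2n-2$, that serves all finite unions of nondegenerate intervals on which the polynomial is semidefinite (Theorem 3). This gives a decoupled S-lemma for two matrix polynomials (Theorem 4). For controllable systems with independent inputs, it also makes the multiplier of the generalized KYP lemma independent of the frequency interval, up to an explicit scalar (Example 2).
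* Up to a constant factor, $\mathcal W$ is the only degree-lowering map that supplies both scalar multipliers (Theorem 5).
* Decoupling is possible on every irreducible nonsingular real algebraic curve. In dimension two or more it is impossible, even for quadratic $f,g$ and polynomial multipliers of arbitrary degree (Theorem 6).

## 2. Definition of the multipliers

Following the notation of [3], we write $f|_{g>0}\ge0$ for Statement 1. The symbol $\succeq$ denotes the semidefinite order. For a matrix or operator function $A$ we put $A^*(x)=A(\bar x)^*$, and call $A$ Hermitian if $A^*=A$. All intervals have nonempty interior, and all Hilbert spaces are complex.

**Definition 1.** A *band* is a finite union $K$ of closed intervals, bounded or not. It is *proper* if $K\neq\emptyset,\mathbf R$. We write $K^c$ for the closure of $\mathbf R\setminus K$, and set
$$w_K(x)=\sum_a\frac1{x-a}-\sum_b\frac1{x-b},$$
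where $a$ and $b$ run over the finite left and right endpoints of the components of $K$. For proper $K$ we put $\rho_K=1/w_K$. For a nonzero real rational function $g$, the band $K(g)$ is the closure of $\{g>0\}$.

Thus $\mathcal Wg=g\,w_{K(g)}$. The simplest examples are
$$\rho_{[a,\infty)}=x-a,\qquad \rho_{[a,b]}=\frac{(x-a)(b-x)}{b-a}.$$

**Definition 2.** Let $F$ be a Hermitian matrix or operator polynomial. A polynomial $H$ with $H\succeq0$ on $\mathbf R$ is a *universal multiplier* of $F$ if, for every proper band $K$ and each sign $\sigma=\pm1$,
$$\sigma F\succeq0\ \text{ on }K\quad\Longrightarrow\quad \sigma F\succeq\rho_KH\ \text{ on }\mathbf R.\tag{3}$$

The converse of (3) is automatic, since $\rho_K\ge0$ on $K$ by Lemma 1 below.

**Definition 3.** Let $X\subseteq\mathbf R^m$ be an irreducible nonsingular real algebraic set of positive dimension. A *decoupled rule* on $X$ is a pair of maps $U_1,U_2$ that send indefinite polynomial functions on $X$ to nonzero nonnegative polynomial functions on $X$, and satisfy
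$$f|_{g>0}\ge0\quad\Longrightarrow\quad (U_1g)\,f-(U_2f)\,g\ge0\ \text{ on }X.\tag{4}$$

No continuity of $U_1$ or $U_2$ is assumed. The converse of (4) is again automatic, because a nonzero polynomial function cannot vanish on a nonempty open subset of $X$.

## 3. Technical preparations

The first lemma says that $\rho_K$ behaves like a signed distance to the boundary of $K$.

**LEMMA 1 (Monotonicity).** *Let $K$ and $L$ be bands.*

*(a) If their interiors are disjoint, then $w_{K\cup L}=w_K+w_L$. In particular, $w_{K^c}=-w_K$.*

*(b) If $K$ is proper, then $\rho_K$ has no real pole. It is positive in the interior of $K$, zero on the boundary, and negative outside $K$.*

*(c) If $K\subseteq L$ are proper, then $\rho_K\le\rho_L$ on $\mathbf R$.*

*Proof.* In (a), the terms belonging to a common endpoint cancel, and $w_{\mathbf R}=0$. Direct integration and (a) give
$$w_K(x)=-\int_K\frac{dy}{(x-y)^2}\quad(x\notin K),\qquad w_K(x)=\int_{K^c}\frac{dy}{(x-y)^2}\quad(x\notin K^c).\tag{5}$$
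This proves (b), since $w_K$ has a pole at each boundary point.

For (c), by continuity it suffices to consider points $x$ that are not endpoints. If $x\in K$, then (5) gives $w_K(x)\ge w_L(x)>0$. If $x\notin L$, it gives $0>w_K(x)\ge w_L(x)$. In both cases we take reciprocals. If $x\in L\setminus K$, then $\rho_K(x)<0<\rho_L(x)$. □

**LEMMA 2.** *For every nonzero $g\in\mathbf R[x]$, the function $\mathcal Wg$ is a nonnegative polynomial. If $g$ is indefinite, then $g=\rho_{K(g)}\mathcal Wg$, the polynomial $\mathcal Wg$ is a universal multiplier of $g$, and*
$$\deg\mathcal Wg=2\lceil \deg g/2\rceil-2 .$$

*Proof.* The poles of $w_{K(g)}$ are simple and are roots of $g$, so $\mathcal Wg$ is a polynomial. It is nonnegative by (5).

Let $g$ be indefinite, so that $K(g)$ is proper. If $g\ge0$ on a proper band $K$, then $K\subseteq K(g)$, and Lemma 1(c) gives $g=\rho_{K(g)}\mathcal Wg\ge\rho_K\mathcal Wg$. The other sign in (3) follows from $\mathcal W(-g)=\mathcal Wg$.

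If $\deg g$ is odd, the numbers of left and right endpoints differ by one, so $w_{K(g)}\sim\pm1/x$ at infinity. If $\deg g$ is even, one of $K(g)$ and $K(g)^c$ is bounded, of length $\ell>0$. Then (5) gives $w_{K(g)}\sim\pm\ell/x^2$. □

For matrices, we replace the list of sign changes by a factorization. It involves rational functions of the form
$$R(x)=C-xC_0+\sum_{j=1}^r\frac{C_j}{x-t_j},\qquad C=C^*,\quad C_0,\dots,C_r\succeq0,\quad t_j\in\mathbf R.\tag{6}$$
These are the negatives of rational Nevanlinna functions. The next lemma is a form of their classical exponential representation (cf. [7]).

**LEMMA 3.** *If $\mu$ is a nonconstant scalar function of the form (6), then $K(\mu)$ is proper and $\mu=\rho_{K(\mu)}\cdot(-\mu')$.*

*Proof.* For nonreal $z$ we have $\operatorname{Im}\mu(z)/\operatorname{Im}z<0$, so all zeros of $\mu$ are real. Since $\mu'<0$ on the real line away from the poles, the zeros are simple and are the right endpoints of $K(\mu)$. The poles are simple and are the left endpoints. There is at least one zero or pole, so $K(\mu)$ is proper. Finally, $-\mu'/\mu=w_{K(\mu)}$. □

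The method of the next proof, factorization through an invariant semidefinite subspace, is due to Langer [8] and Gohberg, Lancaster and Rodman [1]. We give the details because we need the form of the quotient of the two factors, and also entrywise degree bounds.

We use Pontryagin's theorem in finite dimensions [2, §5.12]: *an operator that is selfadjoint for a nondegenerate Hermitian form with $\nu$ positive squares has a $\nu$-dimensional invariant subspace on which the form is nonnegative.*

**LEMMA 4 (Decomposition).** *Let $n_1,\dots,n_N\ge0$ be integers. Let $F$ be a Hermitian $N\times N$ polynomial with $\deg F_{ij}\le n_i+n_j$, and suppose that $F(x_0)\succ0$ for some real $x_0$. Then there are $N\times N$ polynomials $A,B$ such that*

*(a) $F=A^*B$ and $\det A\not\equiv0$;*

*(b) $R=BA^{-1}$ has the form (6);*

*(c) $H=B^*A'-A^*B'$ equals $-A^*R'A$, and $\deg H_{ij}\le n_i+n_j-2$.*

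*Proof.* Put $\Lambda(x)=\operatorname{diag}(x^{n_1},\dots,x^{n_N})$ and $\nu=\sum n_i$. In Steps 1–3 we prove (a) and (b) with the point of positivity placed at infinity. That is, we assume
$$F=\Lambda\big(F_\infty+O(1/x)\big)\Lambda,\qquad F_\infty\succ0.\tag{7}$$

*Step 1: an invariant subspace.* Let $V=\mathbf C[x]^N$. By the Smith normal form, $\dim V/DV=\deg\det D$ for every nonsingular polynomial matrix $D$. In particular, $\dim V/FV=2\nu$.

For $p,q\in V$, let $[p,q]$ be the coefficient of $x^{-1}$ in the expansion of $q^*F^{-1}p$ at infinity. This form is Hermitian, and multiplication by $x$ is selfadjoint for it. Moreover, $[p,q]=0$ for all $q$ exactly when $F^{-1}p$ is a polynomial. Hence the form descends to a nondegenerate form on $V/FV$.

The space $V_0=\{p\in V:\deg p_i<n_i\text{ for all }i\}$ has dimension $\nu$. For $p,q\in V_0$, (7) gives $F^{-1}p=O(1/x)$ and $q^*F^{-1}p=O(1/x^2)$. So $V_0$ embeds in $V/FV$, and the form vanishes on it. The form therefore has $\nu$ positive and $\nu$ negative squares. By Pontryagin's theorem, there is a submodule $M\supseteq FV$ of codimension $\nu$ in $V$ on which the form is nonnegative.

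*Step 2: the factors.* We claim that $M\cap V_0=0$. Otherwise, multiplying a nonzero element by a suitable power of $x$ gives $p\in M\cap V_0$ with $\Lambda^{-1}p=c/x+O(1/x^2)$ and $c\ne0$. Since $[p,p]=0$ and $xp\in M$, the Cauchy–Schwarz inequality on $M$ gives $[xp,p]=0$. But $[xp,p]=c^*F_\infty^{-1}c>0$, a contradiction.

Thus $V=M\oplus V_0$. Subtracting elements of $V_0$ from the columns of $\Lambda$, we obtain a matrix $D=\Lambda(I+O(1/x))$ with columns in $M$. Both $DV$ and $M$ have codimension $\nu$, so $DV=M$. Since $FV\subseteq M$, we have $F=DA$ for a polynomial $A$.

Put $B=D^*$. Then $F=F^*=A^*B$, which proves (a). By (7), both $A\Lambda^{-1}$ and $B\Lambda^{-1}$ are bounded at infinity.

*Step 3: the quotient.* The function $R=BA^{-1}=D^*F^{-1}D$ is Hermitian and tends to $F_\infty^{-1}$ at infinity. Fix $v\in\mathbf C^N$ and write $v^*Rv=c+\sum_{k\ge0}s_kx^{-k-1}$. For every scalar polynomial $\varphi=\sum\varphi_kx^k$,
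$$\sum_{j,k}s_{j+k}\bar\varphi_j\varphi_k=[D\varphi v,D\varphi v]\ge0 .$$
By Hamburger's theorem, the $s_k$ are the moments of a positive measure $\tau$ on $\mathbf R$. If $\pi$ is a real denominator of $v^*Rv$, then $\pi^2v^*Rv$ is a polynomial, so $\int\pi^2d\tau=0$. Hence $\tau$ has finite support, and $v^*Rv=c+\int d\tau(t)/(x-t)$.

By polarization, all poles of $R$ are real and simple. The residues are positive semidefinite, since $v$ was arbitrary. So $R$ has the form (6) with $C_0=0$.

*Step 4: a finite point of positivity.* Now let $F$ be as in the statement. The polynomial $\tilde F(y)=\Lambda(y)F(x_0-1/y)\Lambda(y)$ satisfies (7). Let $\tilde A,\tilde B,\tilde R$ be given by Steps 1–3. With $y=1/(x_0-x)$, put
$$A(x)=\tilde A(y)\Lambda(y)^{-1},\qquad B(x)=\tilde B(y)\Lambda(y)^{-1}.$$
By the last sentence of Step 2, these are polynomials in $1/y=x_0-x$. They satisfy (a), and $R(x)=\tilde R(y)$. The function $1/(y-t)$ equals $x_0-x$ if $t=0$, and otherwise equals
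$$\frac{1}{t^2(x-x_0+1/t)}-\frac1t .$$
This proves (b).

Differentiating $B=RA$ and using $A^*R=B^*$ gives $H=-A^*R'A$. Likewise, $\tilde H=-\tilde A^*\tilde R'\tilde A$ is a polynomial in $y$. Since $dy/dx=y^2$, we have $H_{ij}(x)=y^{2-n_i-n_j}\tilde H_{ij}(y)$. Letting $x\to\infty$, so that $y\to0$, gives the degree bound. □

The last lemma concerns arbitrary decoupled rules. Differentials are taken along $X$.

**LEMMA 5 (Contact).** *Let $(U_1,U_2)$ be a decoupled rule on $X$, and let $p\in X$. If $f(p)=g(p)=0$ and $df(p)=\lambda\,dg(p)\neq0$ with $\lambda>0$, then*
$$U_1f(p)=U_2f(p)=\lambda\,U_1g(p)=\lambda\,U_2g(p).$$

*Proof.* Let $v\in T_pX$ be the gradient of $g$ along $X$, and put
$$q(x)=\langle v,x-p\rangle-\kappa\|x-p\|^2 .$$
Each of $f,g,q$ is indefinite, since it has a zero with nonzero differential. On $X$ near $p$, both $g$ and $f/\lambda$ equal $\langle v,x-p\rangle+O(\|x-p\|^2)$. The set $\{q>0\}$ shrinks to $p$ as $\kappa\to\infty$. So for large $\kappa$ we have $f|_{q>0}\ge0$ and $g|_{q>0}\ge0$.

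The nonnegative function $(U_1q)f-(U_2f)q$ vanishes at $p$, and hence so does its differential. This gives $U_2f(p)=\lambda U_1q(p)$. In the same way, $U_2g(p)=U_1q(p)$. The same argument for the pairs $(f,f)$ and $(g,g)$ gives $U_1f(p)=U_2f(p)$ and $U_1g(p)=U_2g(p)$. □

## 4. Proof of the decoupled S-lemma

We begin with scalars. No assumption is made on the multiplicities of the roots.

**THEOREM 2 (Decoupled S-lemma).** *For indefinite $f,g\in\mathbf R[x]$, the following are equivalent:*

1. $f|_{g>0}\ge0$;
2. $(\mathcal Wg)\,f=(\mathcal Wf)\,g+\mathcal W(fg)$;
3. $(\mathcal Wg)\,f-(\mathcal Wf)\,g\ge0$ *on* $\mathbf R$.

*Proof.* Assume 1. Then $K(f)$ is the union of $K(g)$ and $K(fg)^c$, and these two bands have disjoint interiors. By Lemma 1(a), $w_{K(g)}=w_{K(f)}+w_{K(fg)}$. Multiplying by $fg$ gives 2.

Lemma 2 shows that 2 implies 3. Finally, 3 implies 1, because $\mathcal Wg>0$ wherever $g>0$. □

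**THEOREM 3 (Universal multiplier).** *Let $F$ be a Hermitian polynomial of degree at most $2n$ whose coefficients are bounded operators on a Hilbert space. Then $F$ has a universal multiplier $H$ of degree at most $2n-2$.*

*If $F$ is a matrix polynomial with $\deg F_{ij}\le n_i+n_j$ for integers $n_i\ge0$, one can arrange that $\deg H_{ij}\le n_i+n_j-2$. If in addition $F$ is positive definite at some real point, one can take*
$$H=B^*A'-A^*B',$$
*with $A$ and $B$ as in Lemma 4.*

*Proof.* If $F$ is semidefinite on no interval, then (3) is vacuous and we take $H=0$. Otherwise, since Definition 2 is unchanged by $F\mapsto-F$, we may assume that $F\succeq0$ on a compact interval $J$.

(i) *Matrices that are positive definite somewhere.* By Lemma 4, $F=A^*RA$ and $H=-A^*R'A$. Fix a real $x$ that is not a pole of $R$, and a vector $v$. Put $u=A(x)v$, and consider the scalar function $\mu(z)=u^*R(z)u$, with $u$ held fixed. It has the form (6), and
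$$v^*F(x)v=\mu(x),\qquad v^*H(x)v=-\mu'(x)\ge0 .$$

Suppose that $\sigma F\succeq0$ on a proper band $K$. The matrices $R(z)$ and $F(z)$ are congruent at all but finitely many real $z$. Hence $\sigma\mu\ge0$ on $K$ outside a finite set.

If $\mu$ is constant, then $\sigma\mu\ge0=\rho_K\cdot(-\mu')$. Otherwise $K\subseteq K(\sigma\mu)$, and Lemmas 3 and 1 give
$$\sigma\mu=\rho_{K(\sigma\mu)}\cdot(-\mu')\ \ge\ \rho_K\cdot(-\mu').$$
Evaluating at $x$ gives $\sigma v^*F(x)v\ge\rho_K(x)\,v^*H(x)v$. The poles of $R$ are covered by continuity.

(ii) *Arbitrary matrices.* If $F_{ii}\equiv0$, then row and column $i$ vanish on $J$, and hence identically. We delete them and put zeros in the corresponding places of $H$.

For $0<\epsilon\le1$, let $F_\epsilon=F+\epsilon\operatorname{diag}(F_{11},\dots,F_{NN})$. This polynomial obeys the same degree bounds as $F$, and it is positive definite at all but finitely many points of $J$. Also, $\sigma F_\epsilon\succeq0$ wherever $\sigma F\succeq0$.

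Let $H_\epsilon$ be its multiplier from (i). Then $0\preceq\rho_JH_\epsilon\preceq F_\epsilon$ on $J$. Interpolation at fixed interior points of $J$ bounds the coefficients of $H_\epsilon$ uniformly in $\epsilon$. Any limit point as $\epsilon\to0$ is positive semidefinite and satisfies (3) for all $K$ and $\sigma$.

(iii) *Operators.* For each orthogonal projection $E$ of finite rank, apply (ii) to $EFE$ on the range of $E$, with all $n_i=n$. Extend the resulting multiplier $H_E$ by zero. As in (ii), the coefficients of $H_E$ are bounded in norm, uniformly in $E$.

Order the projections by inclusion of ranges, and pass to a subnet along which these coefficients converge in the weak operator topology. Call the limit $H$; it is positive semidefinite on $\mathbf R$. Every vector $v$ eventually lies in the range of $E$. If $\sigma F\succeq0$ on $K$, then $\sigma v^*Fv\ge\rho_K\,v^*H_Ev$ for all such $E$. Passing to the limit gives (3). □

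Both polynomials in the S-lemma may now be matrix valued.

**THEOREM 4 (Matrix S-lemma).** *Let $F$ be a Hermitian matrix or operator polynomial and $G$ a Hermitian matrix polynomial, with universal multipliers $H_F$ and $H_G$. Assume that $G\preceq0$ on some interval, but not on all of $\mathbf R$. Then the following are equivalent:*

1. *$F(x)\succeq0$ whenever $G(x)$ has a positive eigenvalue;*
2. *$F\otimes H_G-H_F\otimes G\succeq0$ on $\mathbf R$.*

*Proof.* The set where $G$ has a positive eigenvalue is open and semialgebraic. By the assumption, its closure $K$ is a proper band. Since $G\preceq0$ on $K^c$, (3) gives $G\preceq\rho_KH_G$.

"$\Longrightarrow$" We have $F\succeq0$ on $K$, and hence $F\succeq\rho_KH_F$. Therefore
$$F\otimes H_G-H_F\otimes G=(F-\rho_KH_F)\otimes H_G+H_F\otimes(\rho_KH_G-G)\succeq0 .$$

"$\Longleftarrow$" Suppose that $v^*G(x)v>0$. Then $v^*H_G(x)v>0$, because $G\preceq\rho_KH_G$. Compressing the second tensor factor to $v$ gives
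$$\big(v^*H_G(x)v\big)F(x)\succeq\big(v^*G(x)v\big)H_F(x)\succeq0 .\qquad\square$$

## 5. Degree and uniqueness of the multipliers, and extensions

By Theorem 2, $(\mathcal W,\mathcal W)$ is a decoupled rule on $\mathbf R$. It has the least possible degree at every polynomial, and it is essentially determined by that property.

**THEOREM 5.** *Let $(U_1,U_2)$ be a decoupled rule on $\mathbf R$.*

1. *For every indefinite $g$, $\ \max\{\deg U_1g,\deg U_2g\}\ge\deg\mathcal Wg$.*
2. *Suppose that $\deg U_ig<\deg g$ for $i=1,2$ and all indefinite $g$. Then there is a constant $c>0$ such that $U_1g=U_2g=c\,\mathcal Wg$ whenever all roots of $g$ are real and simple. If also $U_1=U_2$, this holds for every indefinite $g$.*

*Proof.* 1. Suppose that $g>0$ near $+\infty$. Let $q$ be a monic quadratic with two distinct roots in an interval where $g<0$. Then $q|_{g>0}\ge0$, so $(U_1g)q\ge(U_2q)g$. Letting $x\to+\infty$ gives $\deg U_1g\ge\deg g-2$.

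If instead $g<0$ near $+\infty$, place the roots of $q$ in an interval where $g>0$. Then $g|_{-q>0}\ge0$, so $(U_2g)q\ge U_1(-q)\cdot(-g)$. This gives $\deg U_2g\ge\deg g-2$. Nonnegative polynomials have even degree, so the claim follows from Lemma 2.

2. By Lemma 5, there are functions $c_+,c_-$ on $\mathbf R$ such that, at every simple real root $t$ of any $g$,
$$U_1g(t)=U_2g(t)=c_\pm(t)\,|g'(t)|,$$
where the sign is that of $g'(t)$.

For $a\ne b$, the quadratic $q=(x-a)(b-x)/(b-a)$ has $q'(a)=1$ and $q'(b)=-1$. By the degree assumption, $U_1q$ is a positive constant. Hence $c_+(a)=c_-(b)>0$ for all $a\neq b$, and both functions equal one constant $c>0$.

By (2), $\mathcal Wg(t)=|g'(t)|$. If all roots of $g$ are real and simple, then $U_ig-c\mathcal Wg$ has more roots than its degree allows, and so it is zero.

Finally, let $U_1=U_2=U$, and let $g$ be any indefinite polynomial. Choose $\tilde g$ with real simple roots and $K(\tilde g)=K(g)$. Applying (4) in both directions gives $(Ug)\tilde g=(U\tilde g)g$. Thus $Ug=c\,g\,w_{K(g)}=c\,\mathcal Wg$. □

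The same multiplier $H$ also serves any number of constraints.

**COROLLARY 1.** *Let $g_1,\dots,g_k\in\mathbf R[x]$ be indefinite, and suppose that $\Omega=\{g_1>0,\dots,g_k>0\}$ is nonempty. There are nonnegative polynomials $\lambda_0\not\equiv0,\lambda_1,\dots,\lambda_k$, depending only on the $g_i$, with the following property. For every Hermitian $F$ with universal multiplier $H$,*
$$F\succeq0\ \text{ on }\Omega\quad\Longleftrightarrow\quad\lambda_0F-\sum_{i=1}^k\lambda_ig_iH\succeq0\ \text{ on }\mathbf R .$$

*Proof.* Let $K$ be the closure of $\Omega$, and let $P_i$ be the closure of $\{g_1>0,\dots,g_{i-1}>0,\ g_i<0\}$. These bands cover $\mathbf R$ and have disjoint interiors, so $w_K=-\sum_iw_{P_i}$.

If $P_i\ne\emptyset$, then $P_i\subseteq K(g_i)^c$, and Lemma 1 gives $-\rho_{P_i}\ge\rho_{K(g_i)}$. Hence $-w_{P_i}\ge w_{P_i}^2\,\rho_{K(g_i)}$, which is also true when $P_i$ is empty. Summing over $i$ and multiplying by $\rho_K^2$, we obtain
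$$\rho_K\ge\sum_i r_ig_i,\qquad r_i=\frac{(\rho_Kw_{P_i})^2}{\mathcal Wg_i}\ge0,$$
outside a finite set.

Let $\lambda_0$ be the square of a common denominator of the $r_i$, and put $\lambda_i=\lambda_0r_i$. The forward implication now follows from $F\succeq\rho_KH$. The converse follows by continuity, since $\Omega$ is open. □

We next determine the domains on which decoupling is possible. Up to a constant factor, (5) is the normal derivative of a harmonic measure, and in this form it makes sense on any curve. The continuation of such differentials by reflection is classical (cf. [12]).

**THEOREM 6.** *An irreducible nonsingular real algebraic set $X$ of positive dimension has a decoupled rule if and only if $\dim X=1$. If $\dim X\ge2$, there is no rule even when $f$ and $g$ in (4) are restricted to have degree at most two.*

*Proof.* "$\Longrightarrow$" Suppose that $\dim X\ge2$ and that $(U_1,U_2)$ is a rule. After renumbering, the ambient coordinates $x_1,x_2$ belong to a local coordinate system on an open coordinate box $O\subseteq X$.

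Fix $p\in O$, and put $\ell=x_1-x_1(p)$ and $f=(x_2-x_2(p))\,\ell$. Let $\gamma(\tau)$ be the coordinate curve through $p$ with $x_2=x_2(p)+\tau$. Along it, $f=\ell=0$ and $df=\tau\,d\ell$. Lemma 5 gives
$$U_1f(\gamma(\tau))=\tau\,U_1\ell(\gamma(\tau))\qquad\text{for small }\tau>0 .$$
The left side is smooth and nonnegative for $\tau$ of either sign. By this identity it vanishes at $\tau=0$, with derivative $U_1\ell(p)$. Hence $U_1\ell(p)=0$, and Lemma 5 gives $U_2\ell(p)=0$. Since $U_2\ell\ge0$, its differential also vanishes at $p$.

Now fix a value $s$ taken by $x_1$ on $O$, and put $g=x_1-s$. If $x_1(p)<s$, then $\ell|_{g>0}\ge0$, so $(U_1g)\ell-(U_2\ell)g\ge0$. This function vanishes at $p$, and its differential there is $U_1g(p)\,d\ell$. Thus $U_1g(p)=0$ for all $p$ in the nonempty open set $O\cap\{x_1<s\}$, a contradiction. The rule was applied only to polynomials of degree at most two, including in the proof of Lemma 5.

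"$\Longleftarrow$" Let $X$ be a curve. Let $S$ be the compact Riemann surface of its nonsingular projective model, and let $\Gamma\subset S$ be the set of real points. Then $\Gamma$ is a finite union of circles, and $X$ is $\Gamma$ with finitely many points removed. The set $Y=S\setminus\Gamma$ is connected or has two conjugate components. In either case, each component has boundary $\Gamma$.

For indefinite $g$, let $\omega_g$ be the bounded harmonic function on $Y$ with boundary values $\operatorname{sgn}g$ outside a finite set. It is invariant under conjugation, and it is constant on no component. Let $\theta_g=-2i\,\partial\omega_g$, a holomorphic differential on $Y$.

At $p\in\Gamma$, choose a coordinate $z=\xi+i\eta$, centered at $p$, in which conjugation is $z\mapsto\bar z$. For a suitable real $\alpha$, the bounded harmonic function $\omega_g-\alpha\arg z$ on $\eta>0$ has constant boundary values near $0$. It therefore extends by Schwarz reflection. Here $\alpha=0$ unless $g$ changes sign at $p$.

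Consequently $\theta_g=\phi_g(z)\,dz$ for $\eta>0$, where $\phi_g$ is meromorphic near $0$. It has at most a simple pole at $0$, and has one only if $g$ changes sign at $p$. On the real axis,
$$\phi_g(\xi)=-\frac{\partial\omega_g}{\partial\eta}(\xi+i0).\tag{8}$$
Invariance under conjugation gives $\theta_g=-\phi_g(z)\,dz$ for $\eta<0$.

Fix an indefinite $g_0$. The change of sign across $\Gamma$ cancels in the quotient
$$r_g=\frac{g\,\theta_g}{g_0\,\theta_{g_0}} .$$
So $r_g$ is meromorphic on $S$ and real on $\Gamma$; that is, it is a nonzero real rational function on $X$.

Since $g$ vanishes where it changes sign on $X$, the numerator has poles only at infinity. The poles of $r_g$ at finite points are therefore bounded by a divisor independent of $g$. The real rational functions with such poles form a finitely generated module over the integral closure of $\mathbf R[X]$, and hence over $\mathbf R[X]$. So they have a common denominator $e\in\mathbf R[X]\setminus\{0\}$. Put
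$$U_1g=U_2g=e^2r_g\in\mathbf R[X].$$

Since $|\omega_g|\le1$, (8) gives $g\phi_g\ge0$ on the real axis. The same holds for $g_0$, so $U_ig\ge0$ on $X$.

Suppose that $f|_{g>0}\ge0$. By the maximum principle, $0\le\omega_f-\omega_g\le2$. The boundary value of this difference is $0$ where $fg>0$, and $2$ where $fg<0$. By (8), $fg\,(\phi_g-\phi_f)\ge0$. Hence
$$(U_1g)f-(U_2f)g=e^2\,\frac{fg\,(\phi_g-\phi_f)}{g_0\,\phi_{g_0}}\ge0$$
outside a finite subset of $X$, and everywhere by continuity. □

**Remark 1.** A regularity condition on $f$ and $g$ does not remove the obstruction. On $\mathbf R^2$, let $g_t=x_1x_2-t$ with $t>0$. Both $g_t$ and $x_1g_t$ have nonzero gradient on their zero sets, as do the quadratics used in Lemma 5. That lemma gives $U_1(x_1g_t)=x_1U_1g_t$ on the branch $x_1>0$ of the hyperbola $g_t=0$, and hence on the whole hyperbola. Nonnegativity forces $U_1g_t=0$ on the other branch, and hence again on the whole hyperbola. The last paragraph of the "$\Longrightarrow$" argument then applies, with $x_1x_2$ in place of $x_1$.

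## 6. Examples of applications

We use the operator Fejér–Riesz theorem ([10]; see [5, Proposition 2.1]): *a polynomial of degree at most $2d$ that is positive semidefinite on $\mathbf R$ equals $C^*C$ for a polynomial $C$ of degree at most $d$.*

**Example 1** ***(Factorization with gaps)***

Let $F$ be a Hermitian operator polynomial of degree at most $2n$. Factor its universal multiplier as $H=P^*P$, with $\deg P\le n-1$. By Lemma 2 and Theorem 4, for every indefinite $g\in\mathbf R[x]$,
$$F\succeq0\ \text{ on }K(g)\quad\Longleftrightarrow\quad(\mathcal Wg)\,F=C^*C+g\,P^*P\ \text{ for some polynomial }C,$$
and one can take $\deg C\le n+\lceil\deg g/2\rceil-1$.

The set $K(g)$ may be unbounded, and the degree bounds do not depend on the lengths of its intervals or gaps. The same factor $P$ is used for every $g$. Unlike the certificates in [5], this one always has a denominator, and it does not cover sets with isolated points.

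**Example 2** ***(Finite frequency inequalities)***

Let $(A_0,B_0)$ be a controllable pair, with $B_0$ of full column rank, and let $\Theta$ be a Hermitian matrix. Put
$$Z(\omega)=(i\omega I-A_0)^{-1}B_0,\qquad \Pi=\begin{pmatrix}Z\\ I\end{pmatrix}^{*}\Theta\begin{pmatrix}Z\\ I\end{pmatrix}.$$
Then *there is one constant matrix $Q\succeq0$ such that, for every proper band $K$,*
$$\Pi\succeq0\ \text{ on }K\quad\Longleftrightarrow\quad\Pi-\rho_K\,Z^*QZ\succeq0\ \text{ on }\mathbf R,\tag{9}$$
where the poles of $Z$ are omitted.

To see this, let $n_j$ be the controllability indices. The controller form [6, Chapter 6] gives $Z=T\Psi D^{-1}$. Here $T$ is constant and invertible, and $\Psi$ is block diagonal with blocks $(1,\omega,\dots,\omega^{n_j-1})^{\mathsf T}$. The matrix $D$ is a nonsingular polynomial whose $j$th column has degree $n_j$.

The polynomial $F=D^*\Pi D$ satisfies $\deg F_{ij}\le n_i+n_j$. Let $H=C^*C$ be its multiplier from Theorem 3. Since $\deg H_{jj}\le2n_j-2$, the $j$th column of $C$ has degree less than $n_j$. So $C=LT\Psi$ for a constant matrix $L$. With $Q=L^*L$ we have $H=D^*Z^*QZD$, and (9) follows from (3).

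For $K=[a,b]$, the right side of (9) reads
$$\Pi(\omega)-(\omega-a)(b-\omega)\,Z(\omega)^*\frac{Q}{b-a}\,Z(\omega)\succeq0 .$$
This is the frequency-domain form of the generalized KYP lemma [4], in which the multiplier is sought separately for each interval. By (9), it can always be taken to be $Q/(b-a)$, with $Q$ determined by $(A_0,B_0,\Theta)$ alone.

## 7. A numerical illustration

Consider the pair used in [3]:
$$f=(x+1)(x-3)(x-5),\qquad g=x(x-1)(x-6)(x-8)(x-9).$$
The multipliers obtained there have degrees $8$ and $6$. Formula (2), applied to each polynomial separately, gives
$$\mathcal Wg=x^4-18x^3+105x^2-240x+432,\qquad \mathcal Wf=x^2-6x+17 .$$
In agreement with Theorem 2,
$$(\mathcal Wg)f-(\mathcal Wf)g=5\,(x^6-24x^5+222x^4-968x^3+1953x^2-1584x+1296)=\mathcal W(fg).$$

For a matrix example, let
$$F=\begin{pmatrix}x^2+x+4&-8x-4\\-8x-4&x^2+x+34\end{pmatrix},\qquad\det F=(x+5)(x+3)(x-2)(x-4).$$
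Then $F\succeq0$ exactly on $(-\infty,-5]\cup[-3,2]\cup[4,\infty)$. Lemma 4 holds with
$$A=\begin{pmatrix}x&-6\\-2&x-1\end{pmatrix},\qquad B=\begin{pmatrix}x+1&-6\\-2&x+2\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&3\end{pmatrix}.$$
This one matrix $H$ certifies every band on which $F\succeq0$. For instance,
$$\det\big(F-\rho_{[4,\infty)}H\big)=(x-4)^2(x^2+6x+22),$$
$$\det\big(F-\rho_{[-3,2]}H\big)=\tfrac{48}{25}(x+3)^2(x-2)^2,$$
and in both cases the diagonal entries are positive on $\mathbf R$.

## 8. Conclusions

The two multipliers of the univariate S-lemma can be computed separately and by the same formula. This property extends to matrix polynomials and to nonsingular curves, and it fails in every higher dimension.

Two questions are left open. Theorem 5 gives uniqueness only for scalars, and it would be useful to describe all universal multipliers of a given matrix polynomial. Also, the degrees of the $\lambda_i$ in Corollary 1 have not been optimized, and we do not know the least degrees for which several constraints can be decoupled from the objective.
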